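# Coherent Islands in Planar and Minor-Free Networked Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network with large algebraic connectivity is coherent: its transfer matrix is close to rank one. We ask whether a network whose transfer matrix is close to rank $k$ can be cut into about $k$ islands, each coherent on its own. We consider undirected networks whose graph is planar or, more generally, has no $K_h$ minor. For arbitrary positive edge weights and node ratings, and any $\epsilon\in(0,1]$, we prove that there is a partition into at most $(1+\epsilon)k$ connected islands, each with algebraic connectivity at least $\eta_h\epsilon^5$ times the $(k+1)$th Laplacian eigenvalue of the whole network. The constant $\eta_h$ depends only on $h$, and no spectral gap is assumed. Conversely, a family of graphs admits a constant-factor bound with $O(k)$ islands, for all weights and ratings, only if it excludes a minor. For strictly passive heterogeneous nodes and passive coupling, the incoherence of every island is then at most a multiple of the distance from the network transfer matrix to rank $k$. The multiple depends only on $h$, $\epsilon$ and a per-unit bound on the node dynamics.

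## 1 Introduction

Large networks often move as a few blocks. In power systems this observation underlies area aggregation [4,5] and controlled islanding [7], where lines are opened so that the grid separates into parts that can each stay together. Islanding asks more of a group than aggregation does. The nodes must respond alike, and they must still do so once the lines leaving the group are gone.

Slow coherency theory associates $k$ areas with $k$ slow modes [4,5,6]. Its guarantees assume that the network already consists of strongly connected areas joined by weak or sparse ties. They do not say whether a given network has such areas.

Min, Pates and Mallada [1] explained the coherence of a single group with heterogeneous dynamics. When its algebraic connectivity is large, its transfer matrix is close to a rank-one matrix given by the harmonic mean of the node dynamics. They left open the problem of finding multiple coherent groups. Min and Mallada [2] showed that a large eigenvalue $\lambda_{k+1}$ makes the transfer matrix close to rank $k$, and justified a partition for graphs drawn from a stochastic block model. Liu, Liu and You [3] treated a single group with nonlinear nodes. These results leave a structural question: does a large $\lambda_{k+1}$ force the network to consist of about $k$ subnetworks to which the theory of [1] applies?

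### 1.1 Our contribution

We determine the topologies on which this holds with constant loss, for undirected networks with arbitrary positive weights and ratings.

- On every graph without a $K_h$ minor, at most $(1+\epsilon)k$ islands suffice for each to have algebraic connectivity at least $\eta_h\epsilon^5\lambda_{k+1}$ (Theorem 1). No partition into $k$ islands can guarantee more than $\lambda_{k+1}$.
- The topological assumption is necessary. A constant-factor statement with $O(k)$ islands holds on a family of graphs if and only if the family excludes a minor (Theorem 2).
- For strictly passive nodes with bounded per-unit dynamics and passive coupling, the incoherence of these islands is at most proportional to the error of the best rank-$k$ approximation of the network (Theorem 3). The partition does not depend on the dynamics or the frequency.
- For linearized generator networks on these graphs, the partition bounds the frequency spread inside the islands after a step disturbance, at all times and whichever tie lines are open (Theorem 4).

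These are existence results. The constants are not optimized, and we make no claim about running time.

### 1.2 Other related work

**Partitioning into expanders:** The closest graph-theoretic result is due to Oveis Gharan and Trevisan [8]; see also [9]. For the normalized Laplacian of any graph, they obtain at most $k$ parts with inner conductance $\Omega(\lambda_{k+1}/k^2)$. Cheeger's inequality turns this into a spectral gap of order $\lambda_{k+1}^2/k^4$. On minor-free graphs, Theorem 1 is linear in $\lambda_{k+1}$, has no loss in $k$ for fixed $\epsilon$, and allows any ratings. Higher-order Cheeger inequalities [10] find sets with small boundary and do not control their inner connectivity. Expander decompositions of minor-free graphs with a loss logarithmic in the maximum degree appear in [11].

**Sources of the techniques:** We localize test functions with padded decompositions [12,13], as in [10,14], and choose centers by the rule of Mettu and Plaxton [15]. The duality between edge lengths and weighted paths follows Kahale [16]. The use of a minimal sparse region in Lemma 2 is inspired by the planar routing argument of [17]. Building a minor from successively removed connected sets goes back to [12,18]. Assigning leftover sets to a neighboring part by local moves is used in [8].

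### 1.3 Paper organization

Section 2 sets up the problem. Section 3 treats the connectivity of islands, and Section 4 derives their coherence in the frequency domain. Section 5 applies the result to generator networks, and Section 6 concludes. The longer proofs are in the appendices.

*Notation:* We write $m(A)=\sum_{i\in A}m_i$, and likewise for other node weights, and $(a)_+=\max\{a,0\}$. The spectral norm is $\|\cdot\|$, and $\sigma_j$ is the $j$th largest singular value. A node set is *connected* if it induces a connected subgraph. A graph has a $K_h$ *minor* if it contains $h$ disjoint, connected, pairwise adjacent node sets. Planar graphs have no $K_5$ minor.

## 2 Problem Setup

Consider a connected undirected graph on a set $V$ of $n\ge2$ nodes, with edge weights $w_e>0$ and Laplacian $L$. As in [1], node $i$ has dynamics $g_i(s)$, the coupling has dynamics $f(s)$, and the network transfer matrix is
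$$T(s)=\big(\mathrm{diag}\{g_i^{-1}(s)\}+f(s)L\big)^{-1}.$$
Nodes may differ greatly in size, so we give each a *rating* $m_i>0$ and set $M=\mathrm{diag}\{m_i\}$. The setting of [1] is $M=I$. Let
$$\mathcal E(x)=x^\top Lx=\sum_{e=ij}w_e(x_i-x_j)^2,\qquad \|x\|_m^2=\sum_i m_ix_i^2,$$
and let $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ be the eigenvalues of $M^{-1}L$. Throughout, $1\le k<n$.

We call the parts of a partition of $V$ *islands*, and the edges between different parts *tie lines*. For an island $P$, let $\mathcal E_P$ and $T_P(s)$ be the quadratic form and the transfer matrix of the subnetwork induced by $P$. Its algebraic connectivity is
$$\lambda_2(P)=\min_{x\text{ nonconstant}}\ \frac{\mathcal E_P(x)}{\min_{a}\sum_{i\in P}m_i(x_i-a)^2}, \tag{1}$$
with $\lambda_2(P)=\infty$ for a single node. It is positive exactly when $P$ is connected.

Every partition into at most $k$ islands satisfies
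$$\min_P\lambda_2(P)\le\lambda_{k+1}. \tag{2}$$
Indeed, the span of the first $k+1$ eigenvectors contains some $x\ne0$ with zero weighted mean on each island. For this vector,
$$\min_P\lambda_2(P)\,\|x\|_m^2\le\sum_P\mathcal E_P(x)\le\mathcal E(x)\le\lambda_{k+1}\|x\|_m^2 .$$

### 2.1 Motivating example: coherent groups without coherent islands

Take $k$ large nodes of rating $2N$ and $N\gg k$ small nodes of rating $1$. Join every large node to every small node by an edge of weight $1/k$. Vectors that vanish on the large nodes have $\mathcal E(x)=\|x\|_m^2$, so $\lambda_{k+1}\ge1$. Every eigenvector with eigenvalue below $1$ is constant on the small nodes. Thus $k+1$ groups describe the slow modes exactly.

However, the small nodes share no edges. They move together only through their tie lines. Appendix C shows that every partition into fewer than $N$ islands has an island with $\lambda_2(P)\le3/k$. So even exactly piecewise constant slow modes do not provide islands with connectivity comparable to $\lambda_{k+1}$.

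### 2.2 Goal of this work

For a matrix $X$ indexed by $V$ or by an island, let $\|X\|_M=\|M^{1/2}XM^{1/2}\|$, with $M$ restricted accordingly. Define
$$e_k(s)=\min_{\mathrm{rank}\,X\le k}\|T(s)-X\|_M,\qquad 
\iota(P,s)=\Big\|T_P(s)-\Big(\sum_{i\in P}g_i^{-1}(s)\Big)^{-1}\mathbb 1\mathbb 1^\top\Big\|_M .$$
The second quantity is the incoherence measure of [1], applied to an isolated island. We aim to reverse (2), and thereby to bound every $\iota(P,s)$ by a multiple of $e_k(s)$.

## 3 Algebraic Connectivity of Islands

Our main result is the following.

**Theorem 1.** *For each $h\ge3$ there is a constant $\eta_h\in(0,1]$, with $\eta_h\ge2^{-O(h)}$, such that the following holds. Suppose the graph has no $K_h$ minor. For all positive weights and ratings, all $k$ and all $\epsilon\in(0,1]$, there is a partition into at most $(1+\epsilon)k$ connected islands, each satisfying*
$$\lambda_2(P)\ge\eta_h\,\epsilon^5\,\lambda_{k+1}.$$

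**Remark 1.** Let $\mathcal N(\lambda)$ count the eigenvalues below $\lambda>0$. Let $\mathcal I(\lambda)$ be the least number of islands in a partition with all $\lambda_2(P)\ge\lambda$. On graphs without a $K_h$ minor, (2) and Theorem 1 give
$$\mathcal N(\lambda)\le\mathcal I(\lambda)\le2\,\mathcal N(\lambda/\eta_h).$$

**Remark 2.** The choice $\epsilon=1/(2k)$ gives at most $k$ islands, with a loss of order $k^5$ that is independent of $n$. Some loss is unavoidable here. The star with $k$ leaves and unit weights and ratings has $\lambda_{k+1}=k+1$. Any partition into at most $k$ islands places a leaf together with another node, and the indicator of that leaf gives $\lambda_2(P)\le2$.

Applying Cheeger's inequality with the original weights would lose a square. We therefore first construct new edge capacities for which that loss is harmless, and then partition according to them. For capacities $c_e\ge0$ and disjoint sets $A,A'$, let $c(A,A')$ be the total capacity of the edges between them.

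### 3.1 From eigenvalues to capacities

**Lemma 1.** *Suppose the graph has no $K_h$ minor, $\lambda_{k+1}=1$, and $\delta\in(0,1]$. There are capacities $c_e\ge0$ and a positive number $B=O(\delta^{-1}\log^2h)$ with the following property. Set*
$$\mu_i=m_i+\frac1B\sum_{e\ni i}\frac{c_e^2}{w_e}. \tag{3}$$
*Then every family of disjoint sets $S$ with $c(S,V\setminus S)<\frac{\delta}{10}\mu(S)$ has at most $(1+\delta)^2k$ members.*

The proof is in Appendix A.

### 3.2 Growing the islands

Each island starts from a *seed*. This is a set with small boundary whose inner edges can carry both its own weight and that boundary.

**Lemma 2.** *Consider a connected graph on a set $Z$ with no $K_h$ minor, capacities $c_e\ge0$ and node weights $\nu_i>0$. There is a nonempty $S\subseteq Z$ with $c(S,Z\setminus S)\le\nu(S)$ such that*
$$\nu(A)+c(A,Z\setminus S)\le4^h\,c(A,S\setminus A)$$
*for every $A\subseteq S$ with $\nu(A)\le\nu(S)/2$.*

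The proof is in Appendix B. The next lemma shows that seeds can grow without weakening this inequality, and that few seeds are needed.

**Lemma 3.** *Suppose the graph has no $K_h$ minor. Let $c_e\ge0$, $\mu_i>0$, $\rho>0$ and $\delta\in(0,1]$. Assume that every family of disjoint sets with $c(S,V\setminus S)<\rho\mu(S)$ has at most $N$ members. Then there is a partition into at most $(1+\delta)N$ connected islands such that, with $\phi=8^{-h}\delta\rho/5$,*
$$c(A,P\setminus A)\ge\phi\min\{\mu(A),\mu(P\setminus A)\} \tag{4}$$
*for every island $P$ and every $A\subseteq P$.*

*Proof.* Let $\tau=2^{-h}\delta\rho/5$. We maintain disjoint islands $P$, each containing a seed $S_P$, and the set $Z$ of unassigned nodes. Initially $Z=V$. Each island will satisfy
$$\tau\mu(A)+c(A,Z)\le4^hc(A,P\setminus A)\quad\text{if }A\subseteq P,\ \ \mu(A\cap S_P)\le\tfrac12\mu(S_P). \tag{5}$$
For a fixed island, (5) persists when $Z$ shrinks. While $Z\neq\emptyset$, we absorb if possible and otherwise create a seed.

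*Absorption.* For an island $P$ and $Y\subseteq Z$, let
$$\mathrm{gain}(Y)=c(Y,P)-c(Y,Z\setminus Y)-\tau\mu(Y).$$
If the maximum gain is positive for some $P$, take a maximizer $Y$ and set $P'=P\cup Y$ and $Z'=Z\setminus Y$. The seed is unchanged.

To check (5), let $A=A_1\cup A_2$, with $A_1\subseteq P$ and $A_2\subseteq Y$, contain at most half the weight of the seed. The inequality $\mathrm{gain}(Y)\ge\mathrm{gain}(Y\setminus A_2)$ reads
$$\tau\mu(A_2)+c(A_2,Z')\le c(A_2,P)+c(A_2,Y\setminus A_2)=c(A_2,A_1)+c(A_2,P'\setminus A).$$
Add $\tau\mu(A_1)+c(A_1,Z')$ to both sides, and use $c(A_1,Z')+c(A_1,A_2)\le c(A_1,Z)$. By (5) for $A_1$,
$$\tau\mu(A)+c(A,Z')\le4^hc(A_1,P\setminus A_1)+c(A_2,P'\setminus A)\le4^hc(A,P'\setminus A).$$

*Seeding.* If no gain is positive, apply Lemma 2 to a component of $Z$ with $\nu=\tau\mu$. The resulting set $S$ becomes a new island and its own seed, and it satisfies (5). Just before $S$ is removed from $Z$, every earlier island $P$ has
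$$c(S,P)\le c(S,Z\setminus S)+\tau\mu(S)\le2\tau\mu(S). \tag{6}$$

Both moves shrink $Z$, so the process ends with a partition. For $A\subseteq P$, one of $A$ and $P\setminus A$ contains at most half the weight of the seed. Hence (5) gives (4), and in particular each island is connected.

*Counting.* Let $R$ be the number of islands and $q=2^h(1+\delta)/\delta$. Then $(2q+1)\tau\le\rho$. If a seed is adjacent to fewer than $q$ earlier islands when it is created, (6) gives
$$c(S,V\setminus S)<(2q+1)\tau\mu(S)\le\rho\mu(S).$$
There are at most $N$ such seeds.

Contract each final island to a node. The resulting simple graph has no $K_h$ minor, so it has at most $2^hR$ edges by Mader's theorem [19]. Every other seed accounts for at least $q$ edges from its island to earlier ones. Therefore
$$R\le N+2^hR/q=N+\delta R/(1+\delta),$$
which gives $R\le(1+\delta)N$. ∎

*Proof of Theorem 1.* Scale the weights so that $\lambda_{k+1}=1$, and let $\delta=\epsilon/7$. Apply Lemma 1, and then Lemma 3 with $\rho=\delta/10$. This gives at most $(1+\delta)^3k\le(1+\epsilon)k$ islands satisfying (4) with $\phi=8^{-h}\delta^2/50$.

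Let $x$ be a real vector on an island $P$, shifted so that $0$ is a median for $\mu$. Integrate (4) over the superlevel sets of $(x)_+^2$ and of $(-x)_+^2$, and add the results. By Cauchy–Schwarz and (3),
$$\phi\sum_{i\in P}\mu_ix_i^2\le\sum_{e=ij\subseteq P}c_e|x_i-x_j|\,(|x_i|+|x_j|)\le\Big(2B\,\mathcal E_P(x)\sum_{i\in P}\mu_ix_i^2\Big)^{1/2}.$$
Since $m_i\le\mu_i$, (1) gives $\lambda_2(P)\ge\phi^2/(2B)\ge2^{-O(h)}\epsilon^5$. ∎

### 3.3 Necessity of an excluded minor

The example of Section 2.1 is essentially the only obstruction.

**Theorem 2.** *For a family $\mathcal G$ of connected graphs, the following are equivalent.*

1. *There are $C,\eta>0$ such that every graph in $\mathcal G$, with any positive weights and ratings and any $k$, has a partition into at most $Ck$ islands with $\lambda_2(P)\ge\eta\lambda_{k+1}$.*
2. *For some $h$, no graph in $\mathcal G$ has a $K_h$ minor.*

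Theorem 1 shows that the second statement implies the first. Appendix C proves the converse.

## 4 Coherence of Islands in Frequency Domain

We now include the dynamics.

**Assumption 1.** At the point $s$ under consideration, $f(s)$ is finite and nonzero with $\mathrm{Re}\,f(s)\ge0$. Moreover, for some $\gamma>0$ and $\kappa\ge1$,
$$\mathrm{Re}\,g_i^{-1}(s)\ge m_i/\gamma,\qquad|g_i^{-1}(s)|\le\kappa\,m_i/\gamma\qquad\text{for all }i .$$

The first inequality is the output strict passivity condition of [1] in per-unit form. The constants may depend on $s$. The nodes need not be proportional or have the same order.

The following lemma is a passive, two-sided version of [1, Lemma 1] and [2, Theorem 1]. Let $u(\lambda)=\gamma/(1+\gamma|f(s)|\lambda)$, with $u(\infty)=0$.

**Lemma 4.** *Under Assumption 1, on any graph and for any island $P$,*
$$\frac{u(\lambda_{k+1})}{\kappa}\le e_k(s)\le3\kappa\,u(\lambda_{k+1}),\qquad 
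\frac{u(\lambda_2(P))}{\kappa}\le\iota(P,s)\le6\kappa^2u(\lambda_2(P)).$$

*Proof.* Let $D=\mathrm{diag}\{g_i^{-1}/m_i\}$ and $\tilde L=M^{-1/2}LM^{-1/2}$. Set $\tilde T=M^{1/2}TM^{1/2}=(D+f\tilde L)^{-1}$, so that $e_k=\sigma_{k+1}(\tilde T)$. The Hermitian part of $D+f\tilde L$ is at least $I/\gamma$, and $f\tilde L\tilde T=I-D\tilde T$. Hence
$$\|\tilde T\|\le\gamma,\qquad\|\tilde L\tilde T\|\le(1+\kappa)/|f|. \tag{7}$$
On the span of the first $j$ eigenvectors of $\tilde L$, the matrix $\tilde T^{-1}$ has norm at most $\kappa/\gamma+|f|\lambda_j\le\kappa/u(\lambda_j)$. Thus $\sigma_j(\tilde T)\ge u(\lambda_j)/\kappa$. Projecting $\tilde T$ away from the first $k$ eigenvectors and using (7) gives
$$e_k\le\min\Big\{\gamma,\frac{1+\kappa}{|f|\lambda_{k+1}}\Big\}\le3\kappa\,u(\lambda_{k+1}).$$

A single node has $\iota=0$. For a larger island, use the same notation for its subnetwork. Let $v=M^{1/2}\mathbb 1/\sqrt{m(P)}$ and $\bar g=(v^\top Dv)^{-1}$, so that $|\bar g|\le\gamma$. Then $\iota=\|\tilde T-\bar gvv^\top\|\ge\sigma_2(\tilde T)$, which gives the lower bound. Since $v^\top D\tilde T=v^\top$,
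$$\tilde T-\bar gvv^\top=(I-\bar gvv^\top D)(I-vv^\top)\tilde T .$$
By (7), $\iota\le\min\{2\gamma,(1+\kappa)^2/(|f|\lambda_2(P))\}\le6\kappa^2u(\lambda_2(P))$. ∎

Given a partition, let $\Pi$ replace each entry of a vector by its $m$-weighted mean over the island containing it.

**Theorem 3.** *Suppose the graph has no $K_h$ minor. Take the partition of Theorem 1, and let $\eta=\eta_h\epsilon^5$. For all dynamics and all $s$ satisfying Assumption 1:*

1. *Each isolated island satisfies*
$$\iota(P,s)\le\frac{6\kappa^3}{\eta}\,e_k(s).$$
2. *If any subset of the tie lines is removed, possibly none, the resulting transfer matrix $T'(s)$ satisfies*
$$\|(I-\Pi)T'(s)\|_M^2\le\frac{3\kappa^2\gamma}{\eta}\,e_k(s).$$

*Conversely, under Assumption 1 and on any graph, every partition into at most $k$ islands has an island with $\iota(P,s)\ge e_k(s)/(3\kappa^2)$.*

*Proof.* By Lemma 4,
$$u(\eta\lambda_{k+1})\le u(\lambda_{k+1})/\eta\le\kappa e_k/\eta. \tag{8}$$
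The first claim follows from (8), Theorem 1 and Lemma 4.

For the second claim, let $L'$ be the new Laplacian, and let $y=\tilde T'p$ with $\|p\|=1$. The bound (7) still applies, so
$$|f|\,y^*\tilde L'y=|y^*p-y^*Dy|\le(1+\kappa)\gamma .$$
The matrix $\tilde\Pi=M^{1/2}\Pi M^{-1/2}$ is an orthogonal projection. All edges inside the islands are still present, so $y^*\tilde L'y\ge\eta\lambda_{k+1}\|(I-\tilde\Pi)y\|^2$. Therefore
$$\|(I-\tilde\Pi)y\|^2\le\min\Big\{\gamma^2,\frac{(1+\kappa)\gamma}{|f|\eta\lambda_{k+1}}\Big\}\le3\kappa\gamma\,u(\eta\lambda_{k+1}),$$
and (8) gives the claim. The converse follows from (2) and Lemma 4. ∎

## 5 Application: Islanding of Synchronous Generator Networks

Consider the swing model with turbine droop discussed in [1], for which $f(s)=1/s$:
$$\dot\theta_i=\omega_i,\qquad m_i\dot\omega_i=-d_i\omega_i+q_i-(L'\theta)_i+p_i,\qquad\tau_i\dot q_i=-q_i-r_i^{-1}\omega_i .$$
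Here $m_i,\tau_i,r_i>0$ and $d_i\ge0$ are arbitrary, and $q_i\equiv0$ at nodes without a turbine. The system starts at rest, and $p$ is a constant disturbance. We use the inertias $m_i$ as ratings. The graph is the physical network, since Kron reduction can create large minors. The inertias may be arbitrarily small without affecting $\eta_h$.

The vector $\Pi\omega$ gives each node the center-of-inertia frequency of its island.

**Theorem 4.** *Suppose the graph has no $K_h$ minor, and take the partition of Theorem 1. Let $L'$ be the Laplacian after any subset of the tie lines is removed. Then*
$$\sup_{t\ge0}\|\omega(t)-\Pi\omega(t)\|_m^2\le\frac{p^\top M^{-1}p}{\eta_h\epsilon^5\lambda_{k+1}} .$$

*Proof.* Let $H=\|\dot\omega\|_m^2+\omega^\top L'\omega+\sum_ir_i\tau_i\dot q_i^2$. Differentiating the model gives
$$\dot H=-2\sum_id_i\dot\omega_i^2-2\sum_ir_i\dot q_i^2\le0,\qquad H(0^+)=p^\top M^{-1}p .$$
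Finally, $H\ge\sum_P\mathcal E_P(\omega)\ge\eta_h\epsilon^5\lambda_{k+1}\|\omega-\Pi\omega\|_m^2$. ∎

The rate $1/\lambda_{k+1}$ cannot be beaten with at most $k$ islands. Open all tie lines and remove damping and turbines. By (2), some island has an eigenvector $x$ with zero weighted mean and eigenvalue $\lambda\le\lambda_{k+1}$. The disturbance $p=Mx$ produces $\omega(t)=x\sin(\sqrt\lambda\,t)/\sqrt\lambda$, or $\omega(t)=tx$ if $\lambda=0$. The supremum in Theorem 4 is then at least $p^\top M^{-1}p/\lambda_{k+1}$.

## 6 Conclusions

On planar and other minor-free networks, the Laplacian spectrum determines, up to constants, how many well-connected islands are needed to cover the nodes. Under Assumption 1, a transfer matrix close to rank $k$ therefore yields about $k$ subnetworks that are each coherent in the sense of [1]. The connectivity statement holds uniformly in the weights and ratings exactly on families that exclude a minor.

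Several questions remain. The optimal exponent of $\epsilon$ lies between $1$ and $5$, and we do not know whether $1/\eta_h$ can be polynomial in $h$. For unrestricted graphs, the loss is at least of order $k$, and we do not know whether it is bounded by a function of $k$ alone. Practical islanding would also require better constants and a balance of generation and load in each island, which we have not imposed.

## A Proof of Lemma 1

We use the following result of Klein, Plotkin and Rao [12], with the bound of Conroy and Filtser [13, Theorem 2].

*Padded decomposition.* There is $\alpha=O(\log h)$, $\alpha\ge1$, with the following property. Take a graph with no $K_h$ minor, positive edge lengths, and any $\Delta>0$. Then there is a random partition into sets of diameter at most $\Delta$ in the shortest-path metric, such that each ball of radius $\Delta/\alpha$ lies in one set with probability at least $1/2$.

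**Step 1: centers for a given metric.** Fix lengths $\ell_e>0$, with shortest-path metric $d$ and closed balls $\mathcal B(i,r)$. Let $W=\sum_ew_e\ell_e^2$ and $B_0=6144(\alpha^2+1/\delta)$. We show that some $\mathcal C\subseteq V$ satisfies
$$|\mathcal C|\le(1+\delta)k,\qquad\sum_im_i\,d(i,\mathcal C)^2\le B_0W. \tag{9}$$

We use the following fact twice.

(∗) *In any family of $1$-Lipschitz functions $\psi_a$ with disjoint supports, one can discard at most $k$ members so that the rest satisfy $\sum_a\|\psi_a\|_m^2\le4W$.*

Each edge meets at most two supports. Hence $\sum_a\mathcal E(\psi_a)\le2W$ and $\mathcal E(\sum_at_a\psi_a)\le2\sum_at_a^2\mathcal E(\psi_a)$. Since $\lambda_{k+1}=1$, the min–max principle allows at most $k$ members with $\mathcal E(\psi_a)<\frac12\|\psi_a\|_m^2$. Discarding them proves (∗).

Set $z=4W/(\delta k)$ and
$$r_i=\min\{r>0:\ r^2\,m(\mathcal B(i,r))\ge z\}.$$
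The function $i\mapsto r_i$ is $1$-Lipschitz, because $\mathcal B(i,r_i)\subseteq\mathcal B(j,r_i+d(i,j))$.

Scan the nodes in increasing order of $r_i$. Put $i$ in $\mathcal C$ unless a center already chosen lies within distance $4r_i$. Then $d(i,\mathcal C)\le4r_i$ for all $i$. The functions $(2r_i-d(i,\cdot))_+$, $i\in\mathcal C$, have disjoint supports and squared norms at least $z$. By (∗),
$$|\mathcal C|\le k+4W/z=(1+\delta)k.$$

It remains to bound $\sum_im_ir_i^2$. For each integer $p$, let $V_p=\{i:2^p\le r_i<2^{p+1}\}$, and take a padded decomposition with $\Delta=2^{p-1}$. Call a node padded if its ball of radius $\Delta/\alpha$ lies in one set. Fix an outcome in which the padded nodes of $V_p$ have total rating at least $m(V_p)/2$.

For each set $Q$ of this partition, let $Q^\circ$ consist of its padded nodes in $V_p$. If $Q^\circ\neq\emptyset$, define
$$\psi_{p,Q}=\big(2^{p-1}/\alpha-d(\cdot,Q^\circ)\big)_+ .$$
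We have two bounds:
$$4^pm(Q^\circ)\le4\alpha^2\|\psi_{p,Q}\|_m^2,\qquad4^pm(Q^\circ)\le4z .$$
The second holds because $Q\subseteq\mathcal B(i,2^{p-1})$ and $2^{p-1}<r_i$ for $i\in Q^\circ$.

The support of $\psi_{p,Q}$ lies in $Q$, and its nodes satisfy $2^{p-1}\le r_i<2^{p+2}$. So the supports are disjoint when $p$ ranges over one residue class modulo $3$. Apply (∗) to each class, using the second bound for discarded functions and the first for the others. This gives
$$\sum_im_ir_i^2\le8\sum_{p,Q}4^pm(Q^\circ)\le24\,(4kz+16\alpha^2W)=384\,(\alpha^2+1/\delta)W,$$
which proves (9).

**Step 2: a random routing with small load.** A *routing* consists of:

- a set $\mathcal C$ of at most $(1+\delta)k$ centers;
- a simple path $\pi_i$ from each $i\notin\mathcal C$ to $\mathcal C$;
- positive numbers $a_{ie}$, $e\in\pi_i$, that sum to $1$ along each path.

Its *load* on an edge is $q_e=\sum_{i:\,e\in\pi_i}m_i/a_{ie}$. Given lengths $\ell$, take the centers of Step 1, shortest paths, and $a_{ie}=\ell_e/d(i,\mathcal C)$. Then
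$$\sum_eq_e\ell_e^2=\sum_im_id(i,\mathcal C)^2\le B_0\sum_ew_e\ell_e^2. \tag{10}$$

Let $B=2B_0$. We claim that some finitely supported random routing has $\mathbb E q_e\le Bw_e$ for all $e$. Otherwise, the convex hull of the load vectors is disjoint from the open convex set $\{q:q_e<Bw_e\ \forall e\}$. A separating hyperplane then gives a nonzero vector $t\ge0$ with $\sum_eq_et_e\ge B\sum_ew_et_e$ for every routing. This contradicts (10) for $\ell_e^2=t_e+\zeta$ and small $\zeta>0$.

**Step 3: the capacities.** For this random routing, let
$$c_e=\mathbb E\sum_{i:\,e\in\pi_i}m_i .$$
By Cauchy–Schwarz,
$$\frac{c_e^2}{Bw_e}\le\mathbb E\sum_{i:\,e\in\pi_i}m_ia_{ie}.$$
Sum over the edges at each node of a set $S$, which counts every edge at most twice. A path that meets $S$ either starts in $S$ or uses a boundary edge of $S$. Hence (3) gives
$$\mu(S)\le3m(S)+2c(S,V\setminus S).$$
When $S$ contains no center, all paths starting in $S$ leave it. Thus
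$$c(S,V\setminus S)\ge m(S)\,\mathbb P(S\cap\mathcal C=\emptyset).$$

Suppose $c(S,V\setminus S)<\frac\delta{10}\mu(S)$. The first inequality gives $\mu(S)\le4m(S)$. The second then gives $\mathbb P(S\cap\mathcal C=\emptyset)\le2\delta/5\le\delta/(1+\delta)$. So $S$ contains a center with probability at least $1/(1+\delta)$. There are at most $(1+\delta)k$ centers, so at most $(1+\delta)^2k$ such sets can be disjoint. ∎

## B Proof of Lemma 2

Call $A$ a *side* of a connected set $S$ if $A\subset S$ and both $A$ and $S\setminus A$ are nonempty and connected. Let $S_0=Z$. Given $S_{j-1}$, consider its sides $A$ with
$$\nu(A)\le\tfrac12\nu(S_{j-1}),\qquad c(A,S_{j-1}\setminus A)\le4^{-j}\nu(A). \tag{11}$$
If there is one, let $S_j$ be an inclusion-minimal one, and set $O_j=S_{j-1}\setminus S_j$. Otherwise stop. We show that the last set $S=S_J$ has the required properties.

For $A\subseteq S_j$, write $b_j(A)=c(A,S_j\setminus A)$. For $j\ge1$ we have $b_{j-1}(A)=b_j(A)+c(A,O_j)$.

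**Step 1: consequences of minimality.** Let $1\le j\le J$. We claim that every $A\subseteq S_j$ satisfies one of the following:

(a) $4^{-j}\nu(A)\le b_j(A)+c(A,O_j)$;

(b) $c(S_j\setminus A,O_j)=0$ and $4^{-j}\nu(S_j\setminus A)\le b_j(A)$.

Let $A'$ be a component of $A$. Since $O_j$ is connected, it lies in one component of $S_{j-1}\setminus A'$. Call the other components *holes*, and let $F\subseteq S_j$ be the union of $A'$ and its holes. Then $F$ and all the holes are sides of $S_{j-1}$. Within $S_{j-1}$, their boundary edges are boundary edges of $A'$.

If $F\ne S_j$, minimality gives
$$4^{-j}\nu(A')\le4^{-j}\nu(F)<b_{j-1}(F)\le b_{j-1}(A').$$
If this holds for every component of $A$, summing gives (a).

Otherwise $F=S_j$ for some $A'$, so $S_j\setminus A'$ is the union of its holes. The holes have no edges to $O_j$. By minimality, each hole $Q$ has $4^{-j}\nu(Q)<c(Q,A')$. Summing gives $4^{-j}\nu(S_j\setminus A')\le b_j(A')\le b_j(A)$, which proves (b).

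Now apply the claim to $S_j\setminus A$. In case (a), subtract the inequality from $c(S_j,O_j)\le4^{-j}\nu(S_j)$. In case (b), $c(A,O_j)=0$. Either way $c(A,O_j)\le4^{-j}\nu(A)+b_j(A)$, so
$$b_{j-1}(A)\le4^{-j}\nu(A)+2b_j(A). \tag{12}$$
Applying the claim to $A$ itself shows that
$$b_j(A)<4^{-j}\min\{\nu(A),\nu(S_j\setminus A)\}\quad\Longrightarrow\quad c(A,O_j)>0. \tag{13}$$

**Step 2: the process builds a complete minor.** Let $1\le i\le J$, and let $A$ be $S_i$ or $O_i$. By (11),
$$b_{i-1}(A)\le4^{-i}\nu(S_i)\le4^{-i}\nu(A).$$
Downward induction with (12) gives
$$b_j(A)\le\tfrac12\,4^{-j}\nu(A),\qquad0\le j<i. \tag{14}$$

The hypothesis of (13) now holds for every $1\le j<i$. For $j=i-1$, the minimum in (13) equals $\nu(S_i)$, and $b_j(A)\le4^{-i}\nu(S_i)$. For $j<i-1$, we have $A\subseteq S_{j+1}$, so the minimum equals $\nu(A)$ and (14) applies.

Thus $S_i$ and $O_i$ are both adjacent to each of $O_1,\dots,O_{i-1}$. They are also adjacent to each other, since $S_{i-1}$ is connected. The sets $O_1,\dots,O_J,S_J$ therefore form a $K_{J+1}$ minor, and $J\le h-2$.

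By (14), $c(S,Z\setminus S)=b_0(S_J)\le\nu(S)$. This is trivial when $J=0$.

**Step 3: the last set is well connected.** The process stopped, so every side $Q$ of $S$ satisfies
$$b_J(Q)\ge4^{-J-1}\min\{\nu(Q),\nu(S\setminus Q)\}\ge4^{-J-1}\frac{\nu(Q)\nu(S\setminus Q)}{\nu(S)} .$$
Let $A\subseteq S$ with $\nu(A)\le\nu(S)/2$. For each component $A'$ of $A$, each component $Q$ of $S\setminus A'$ is a side of $S$. Over all pairs $(A',Q)$, the boundaries of these sides partition the boundary of $A$ in $S$. Every node of $A$ is separated from every node of $S\setminus A$ by at least one of them. Summing gives
$$b_J(A)\ge4^{-J-1}\frac{\nu(A)\nu(S\setminus A)}{\nu(S)}\ge\tfrac12\,4^{-J-1}\nu(A).$$
Iterating (12) gives $b_0(A)\le\frac12\nu(A)+2^Jb_J(A)$. Therefore
$$\nu(A)+c(A,Z\setminus S)\le\nu(A)+b_0(A)\le(3\cdot4^{J+1}+2^J)\,b_J(A)\le4^h\,b_J(A).\qquad∎$$

## C Proof of Theorem 2

Suppose $\mathcal G$ contains arbitrarily large complete minors, and let $C,\eta>0$. Choose integers $k>12/\eta$ and $N>\max\{Ck,1\}$. Some graph in $\mathcal G$ has disjoint connected sets $H_1,\dots,H_k,Q_1,\dots,Q_N$ with every $H_a$ adjacent to every $Q_b$. The graph is connected, so we may enlarge these sets until they partition $V$.

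Assign weights and ratings as follows.

- One edge between each $H_a$ and each $Q_b$ has weight $1/k$.
- Edges inside the sets have weight $W$.
- All other edges have positive weights with total at most $1/(2k)$.
- Every node in every $H_a$ has rating $2N$.
- Each $Q_b$ has a *root* of rating $1$, and its other nodes have total rating at most $1$.

The example of Section 2.1 is the case where all the sets are single nodes.

We first show that $\lambda_{k+1}\ge1/4$ for large $W$. Consider the vectors that vanish at one chosen node of each $H_a$, a subspace of codimension $k$. Suppose that for arbitrarily large $W$ it contains a vector with $\|x\|_m=1$ and $\mathcal E(x)<1/4$. A subsequential limit $x$ is constant on each $Q_b$ and zero on each $H_a$. The edges of weight $1/k$ then contribute $\sum_bx(Q_b)^2\ge1/2$, a contradiction. The min–max principle gives the claim.

Now take any partition into fewer than $N$ islands. If some island $P$ meets two sets $H_a$ and $H_{a'}$, use the indicator of $P\cap H_a$ in (1). The numerator is at most $(N+\frac12)/k$ and the denominator is at least $N$, so $\lambda_2(P)\le3/k$.

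Otherwise each island meets at most one $H_a$. Some island $P$ contains the roots of two sets $Q_b$ and $Q_{b'}$. For the indicator of $P\cap Q_b$, the num
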